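\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newenvironment{pf}[1]{\par\medskip\noindent{\em Proof#1.\ }\ignorespaces}
{\nobreak\hfill$\Box$\par\medskip}

\begin{document}
\title{Sharp H\"older Exponents for Bang-Bang Affine Optimal Control Problems
with Lipschitz Time Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp H\"older Exponents for Bang-Bang Affine Problems}
\institute{}
\maketitle

\begin{abstract}
For affine optimal control problems with a polyhedral control set and growth
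conditions of order $\nu\ge1$, Dom\'inguez Corella and Veliov proved that the
optimality map is strongly sub-regular with H\"older exponent $1/\nu^2$, in a
metric that records the bang-bang structure. We determine the best exponent when,
in addition, the data have Lipschitz second derivatives in the state, and the
coefficients of the control and their state derivatives are Lipschitz in time.
It equals $1/\nu$, $1/(\nu(\nu-1))$, $(\nu+1)/(2\nu^2)$ and $2/\nu^2$ on four
consecutive ranges of $\nu$, separated by $2$, $1+\sqrt2$ and $3$. For
linear-quadratic or convex problems in this class, the third expression remains
valid for all $\nu\ge3$. We also show that $1/\nu^2$ cannot be improved under the
original assumptions alone.
\end{abstract}

%#####################################################################
\section{Introduction}

We study the control-affine problem
\begin{gather}
\min_{u\in\U}\Big\{J(u):=l(x(T))+\int_0^T\big[w(t,x(t))+\la s(t,x(t)),u(t)\ra\big]\dd t\Big\},
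\label{EJ}\\
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0. \label{Ex}
\end{gather}
The horizon $T>0$ and the point $x_0\in\R^n$ are given, and $\U$ consists of the
measurable functions on $[0,T]$ with values in $U\subset\R^m$. We write $f:=a+Bu$
and $g:=w+\la s,u\ra$, and adopt the standing hypothesis of \cite{DV}.

\begin{assumption}\label{A1}
$U$ is a compact convex polyhedron. The functions $f$, $g$, $l$ are
differentiable in $x$ and, together with their $x$-derivatives, Lipschitz in $x$
uniformly over $(t,u)\in[0,T]\times U$. In $t$ they are measurable and bounded,
locally uniformly in $(x,u)$.
\end{assumption}

Let $H:=g+\la p,f\ra$. Pontryagin's conditions for (\ref{EJ})--(\ref{Ex}) read
$0\in\Phi(x,p,u)$, with the {\em optimality map}
\[
\Phi(x,p,u):=\begin{pmatrix}
-\dot x+f(\cdot,x,u)\\ x(0)-x_0\\ \dot p+\nabla_xH(\cdot,x,p,u)\\
p(T)-\nabla l(x(T))\\ \nabla_uH(\cdot,x,p)+N_\U(u)\end{pmatrix}.
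\]
Here $N_\U(u)$ is the set of $L^\infty$-functions whose value at a.e.\ $t$ lies
in the normal cone to $U$ at $u(t)$. We are concerned with the following
stability property; see \cite{CDK} for its general theory.

\begin{definition}
Let $\Phi$ be a set-valued map from a metric space $(\Y,d_\Y)$ to a normed space
$\Z$, and let $0\in\Phi(\hat y)$. The map is strongly H\"older sub-regular at
$\hat y$ for zero with exponent $\theta>0$ if, for some $\kappa$,
\[
d_\Y(y,\hat y)\le\kappa\|z\|^\theta
\]
whenever $z\in\Phi(y)$ and $(y,z)$ is sufficiently close to $(\hat y,0)$.
\end{definition}

For affine problems this property has mostly been studied with the $L^1$-distance
between controls; see \cite{PSV,OV} and the survey \cite{JOV}. Dom\'inguez Corella
and Veliov \cite{DV} introduced a stronger metric $d^*$, which measures how far
from the zeros of the switching function two controls may differ. Under growth
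conditions of order $\nu$ (Assumptions \ref{A2} and \ref{A3} below) they obtained
the exponent $1/\nu^2$ \cite[Theorem 1]{DV}. A variant of $d^*$ underlies the
error analysis of model predictive control in \cite{ADV}. Theorem 4.2 there shows
that, for simple zeros, Lipschitz sub-regularity in that metric is equivalent to
Lipschitz sub-regularity in $L^1$. For $\nu>1$ the argument of \cite{DV} gives the
exponent $1/\nu$ in $L^1$ and loses a further factor $1/\nu$ in passing to $d^*$.
To our knowledge, it has not been determined how much of this loss is necessary.

We obtain two results.

(i) Under an additional smoothness condition (Assumption \ref{A4}), the exponent
$1/\nu^2$ can be raised for every $\nu>1$. For $\nu\le2$ nothing is lost in
passing to $d^*$; in particular, $\nu=2$ gives $1/2$ in place of $1/4$. For
linear-quadratic or convex problems the exponent is always larger than $1/(2\nu)$.
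For $\nu<2$ the growth in Assumption \ref{A2} can moreover be replaced by a sign
condition.

(ii) For each $\nu\ge1$ the new exponent is the best possible under Assumptions
\ref{A1}--\ref{A4}. Under Assumptions \ref{A1}--\ref{A3} alone no exponent above
$1/\nu^2$ is valid in general, so an additional hypothesis is unavoidable.

%#####################################################################
\section{The main result}

For $u\in\U$ let $x[u]$ and $p[u]$ be the corresponding state and adjoint
function, so that the first four components of $\Phi(x[u],p[u],u)$ vanish. Fix a
solution $\hat y=(\hat x,\hat p,\hat u)$ of $0\in\Phi(y)$ and put
\[
\sigma[u]:=\nabla_uH(\cdot,x[u],p[u]),\qquad \hat\sigma:=\sigma[\hat u],\qquad
G(u):=\int_0^T\la\sigma[u],u-\hat u\ra\dd t .
\]
Let $V$ be the vertex set of $U$, let $E$ be the set of unit vectors along its
edges, and let
\[
Z:=\{t\in[0,T]:\ \la\hat\sigma(t),e\ra=0\text{ for some }e\in E\}.
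\]
With the convention $\dist(t,\emptyset)=T$, the metric of \cite{DV} can be written
as
\[
d^*(u,u')=\esssup\{\dist(t,Z):\ u(t)\ne u'(t)\},
\]
where the value is zero if $u=u'$ a.e. The map $\Phi$ acts from
$\Y:=W^{1,1}\times W^{1,1}\times\U$ to
$\Z:=L^1\times\R^n\times L^1\times\R^n\times L^\infty$. The space $\Z$ carries the
sum of the norms of its factors, and
\[
d_\Y(y,y'):=\|x-x'\|_{1,1}+\|p-p'\|_{1,1}+d^*(u,u').
\]
The next two assumptions are those of \cite{DV}. Conditions like the second one go
back to \cite{Fel}.

\begin{assumption}\label{A2}
For some $\nu\ge1$, $\gamma_0>0$ and $r_*>0$, the inequality
$G(u)\ge\gamma_0\|u-\hat u\|_1^{\nu+1}$ holds whenever $u\in\U$ and
$\|u-\hat u\|_1\le r_*$.
\end{assumption}

\begin{assumption}\label{A3}
For the same $\nu$ and some $\mu,\tau>0$, if $e\in E$ and
$\la\hat\sigma(\zeta),e\ra=0$, then
$|\la\hat\sigma(t),e\ra|\ge\mu|t-\zeta|^\nu$ for all $t\in[0,T]$ with
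$|t-\zeta|\le\tau$.
\end{assumption}

We add one assumption, which concerns only the smoothness of the data.

\begin{assumption}\label{A4}
The second $x$-derivatives of $f$, $g$, $l$ exist and are Lipschitz in $x$,
uniformly over $(t,u)\in[0,T]\times U$. The functions $B$, $s$, $B_x$, $s_x$ are
Lipschitz in $t$, uniformly for $x$ in bounded sets.
\end{assumption}

This asks less of $f$ and $g$ than, for instance, Assumption (A1) in \cite{DQV}.
The symmetry of $H_{ux}B$, used there for bi-metric regularity, is not required,
and several components of the control may switch at the same time.

We call the problem {\em linear-quadratic} if, for $x$ in an open ball containing
all admissible trajectories, $a$ and $s$ are affine in $x$, $B$ does not depend on
$x$, and $w$ and $l$ are polynomials in $x$ of degree at most two. Define
\[
\theta(\nu):=\begin{cases}
1/\nu, & 1\le\nu\le2,\\
1/(\nu(\nu-1)), & 2\le\nu\le1+\sqrt2,\\
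(\nu+1)/(2\nu^2),\quad & 1+\sqrt2\le\nu\le3,\\
2/\nu^2, & \nu\ge3.
\end{cases}
\]

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4} there are $r_0,\e_0,\kappa>0$ such that
\begin{equation}\label{Emain}
d_\Y(y,\hat y)\le\kappa\|z\|^{\theta(\nu)}
\end{equation}
for all $y=(x,p,u)\in\Y$ and $z\in\Phi(y)$ with $\|u-\hat u\|_1\le r_0$ and
$\|z\|\le\e_0$. Thus $\Phi$ is strongly H\"older sub-regular at $\hat y$ for zero
with exponent $\theta(\nu)$. Moreover:
\begin{enumerate}
\item[(a)] if $\nu<2$, it suffices that Assumption \ref{A2} holds with
$\gamma_0=0$;
\item[(b)] if $\nu\ge3$, and the problem is linear-quadratic or $J$ is convex on
$\U$, then (\ref{Emain}) holds with the exponent $(\nu+1)/(2\nu^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $\nu\ge1$. In each of the following cases there is a problem of the stated
kind, with a global minimizer $\hat u$, for which $\Phi$ is not strongly H\"older
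sub-regular at $\hat y$ for zero with any exponent larger than $\bar\theta$:
\begin{enumerate}
\item[(a)] Assumptions \ref{A1}--\ref{A4} hold, and $\bar\theta=\theta(\nu)$;
\item[(b)] $\nu\ge3$, Assumptions \ref{A1}--\ref{A4} hold, the problem is
linear-quadratic, and $\bar\theta=(\nu+1)/(2\nu^2)$;
\item[(c)] Assumptions \ref{A1}--\ref{A3} hold, the problem is linear-quadratic,
and $\bar\theta=1/\nu^2$.
\end{enumerate}
\end{theorem}

To describe the proof, write $r=\|u-\hat u\|_1$ and $d=d^*(u,\hat u)$. The argument
in \cite{DV} combines $r\le C\|z\|^{1/\nu}$ with $d^\nu\le C(\|z\|+r)$, and it uses
Assumption \ref{A2} only at the perturbed control $u$. By applying the inequality
$G\ge0$ to other controls, constructed from $u$, we replace the second estimate
with
\[
d^\nu\le C\Big(\|z\|+\min\big\{\sqrt{\|z\|\,r}+r^2,\ rd\big\}\Big).
\]

%#####################################################################
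\section{Proof of Theorem \ref{T1}}

In this section Assumptions \ref{A1}--\ref{A4} are in force, and $\gamma_0=0$ is
allowed until the final step. The letter $C$ stands for positive constants that do
not depend on the controls and perturbations under consideration. The first two
lemmas are preparatory. The first is essentially contained in
\cite[Proposition 4.1]{OV} and \cite[Lemma 2]{DV}.

\begin{lemma}\label{L1}
The set $Z$ is finite. After a change on a null set, $\hat u$ is constant, with
value in $V$, on each component of $[0,T]\setminus Z$. There is $\mu_0>0$ such that
\[
\la\hat\sigma(t),v-\hat u(t)\ra\ge\mu_0\dist(t,Z)^\nu
\qquad\text{for } t\notin Z,\ v\in V\setminus\{\hat u(t)\}.
\]
\end{lemma}

\begin{pf}{}
For $e\in E$ the function $\la\hat\sigma,e\ra$ is continuous, and its zeros are
more than $\tau$ apart. Hence $Z$ is finite. Using Assumption \ref{A3} near these
zeros and compactness elsewhere, we get
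$|\la\hat\sigma(t),e\ra|\ge C^{-1}\dist(t,Z)^\nu$ on $[0,T]$.

For $t\notin Z$ the face of $U$ on which $\la\hat\sigma(t),\cdot\ra$ is minimal
contains no edge. It is therefore a vertex, which is locally constant in $t$ and
equals $\hat u(t)$ a.e. Finally, $v-\hat u(t)$ is a nonnegative combination of the
unit edge directions $e$ issuing from $\hat u(t)$. The coefficients add up to at
least $|v-\hat u(t)|$, and $\la\hat\sigma(t),e\ra\ge0$ for each of these
directions. The inequality follows.
\end{pf}

The second lemma writes the usual second variation (cf.\ \cite{DQV}) in kernel
form.

\begin{lemma}\label{L2}
The functions $\sigma[u]$, $u\in\U$, are Lipschitz in $t$ with a common constant,
and $\|\sigma[u']-\sigma[u]\|_\infty\le C\|u'-u\|_1$. There is a Lipschitz function
$M:[0,T]^2\to\R^{m\times m}$ such that the symmetric operator
\begin{equation}\label{ELam}
(\Lambda\omega)(t):=\int_0^tM(t,t')\omega(t')\dd t'
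+\int_t^TM(t',t)^\top\omega(t')\dd t'
\end{equation}
satisfies, for all $u,u'\in\U$,
\begin{equation}\label{Erem}
\|\sigma[u']-\sigma[u]-\Lambda(u'-u)\|_\infty
\le C\big(\|u-\hat u\|_1+\|u'-\hat u\|_1\big)\|u'-u\|_1 .
\end{equation}
For a linear-quadratic problem the left side of (\ref{Erem}) is zero.
\end{lemma}

\begin{pf}{}
By Gr\"onwall's inequality, $x[u]$ and $p[u]$ are uniformly bounded, uniformly
Lipschitz in $t$, and Lipschitz in $u$ as maps from $L^1$ to $W^{1,1}$. This gives
the first assertion.

Evaluate all coefficients along $(x[u],p[u],u)$, and let $X(t,t')$ be the
transition matrix of $f_x$. The derivative of $\sigma$ at $u$ in a feasible
direction $\omega$ is $H_{ux}\xi+B^\top\pi$, where
\begin{align*}
\dot\xi&=f_x\xi+B\omega, & \xi(0)&=0,\\
-\dot\pi&=f_x^\top\pi+H_{xx}\xi+H_{ux}^\top\omega, & \pi(T)&=l''\xi(T).
\end{align*}
By variation of constants and Fubini's theorem, this derivative has the form
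(\ref{ELam}) with the kernel
\begin{align*}
M_u(t,t')&=\big(H_{ux}(t)+B(t)^\top P(t)\big)X(t,t')B(t'),\\
P(t)&=X(T,t)^\top l''X(T,t)+\int_t^TX(t'',t)^\top H_{xx}(t'')X(t'',t)\dd t''.
\end{align*}
All factors of $M:=M_{\hat u}$ are Lipschitz by Assumption \ref{A4}. When $\hat u$
is replaced with $u$, the coefficients $f_x$, $H_{xx}$ change by at most
$C\|u-\hat u\|_1$ in $L^1$, and $B$, $H_{ux}$, $l''$ change by at most
$C\|u-\hat u\|_1$ uniformly. Hence $\|M_u-M\|_\infty\le C\|u-\hat u\|_1$, and
integration along the segment from $u$ to $u'$ yields (\ref{Erem}). In the
linear-quadratic case $M_u=M$.
\end{pf}

We now fix $y=(x,p,u)$ and $z\in\Phi(y)$ as in the theorem, with $r_0$ and
$\e_0\le1/2$ sufficiently small. Let $\e$ be any number with $\|z\|<\e\le2\e_0$,
and put
\[
r:=\|u-\hat u\|_1,\qquad d:=d^*(u,\hat u).
\]
Clearly $r\le Cd$. Gr\"onwall's inequality gives
$\|x-x[u]\|_{1,1}+\|p-p[u]\|_{1,1}\le C\e$, and consequently
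\begin{equation}\label{EdY}
d_\Y(y,\hat y)\le C(\e+d).
\end{equation}
Let $\rho$ be the last component of $z$ and
$\tilde\sigma:=\nabla_uH(\cdot,x,p)-\rho$. Then
$\|\tilde\sigma-\sigma[u]\|_\infty\le C\e$, and $u(t)$ minimizes
$\la\tilde\sigma(t),\cdot\ra$ over $U$ for a.e.\ $t$. As in \cite{DV}, this implies
\begin{equation}\label{EG}
G(u)\le C\e r .
\end{equation}
Write $u(t)$ as a convex combination of the vertices with measurable weights. Every
vertex $v$ of positive weight also minimizes $\la\tilde\sigma(t),\cdot\ra$, so that
\begin{equation}\label{Evert}
\la\sigma[u](t),v-\hat u(t)\ra\le C\e .
\end{equation}
Lemmas \ref{L1} and \ref{L2} now give $d^\nu\le C(\e+r)$. Thus $d$ is as small as
we wish if $r_0$ and $\e_0$ are small. If $d=0$, then (\ref{EdY}) is all we need.
We therefore assume $0<d<T$, which implies $Z\ne\emptyset$.

Let $\ell:=4d\,\#Z$. Consider the intervals $[\zeta-\ell,\zeta]$ for
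$\zeta\in Z\setminus\{0\}$ and $[\zeta,\zeta+\ell]$ for $\zeta\in Z\setminus\{T\}$.
For small $d$ they lie in $[0,T]$, their interiors are disjoint, and $\hat u$ is
constant on each interior. Let $\I$ be the set of triples $i$ formed by a point
$\zeta_i\in Z$, one of its sides listed above, and a vertex $v_i$ different from
the value $\hat v_i$ of $\hat u$ on that side. Denote by $I_i$ the corresponding
interval and put $e_i:=v_i-\hat v_i$. Neither $\I$ nor $\zeta_i$, $e_i$ depend on
$(y,z)$.

Let $\alpha_i(t)$ be the weight of $v_i$ in $u(t)$ for $t\in I_i$, and zero
otherwise. Then, with $|\alpha|:=\sum_i\int\alpha_i$,
\begin{equation}\label{Ealpha}
u=\hat u+\sum_{i\in\I}\alpha_ie_i,\qquad |\alpha|\le\ell/2,\qquad |\alpha|\le Cr .
\end{equation}
The last inequality holds because, $\hat v_i$ being a vertex, some linear
functional is positive on all vectors $v-\hat v_i$ with
$v\in V\setminus\{\hat v_i\}$. Let $S_i$ be the support of $\alpha_i$, that is, the
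smallest closed set outside which $\alpha_i=0$ a.e. By (\ref{Evert}) and
continuity,
\begin{equation}\label{Estat}
\la\sigma[u](t),e_i\ra\le C\e\qquad\text{for all }t\in S_i .
\end{equation}
By the definition of $d$, there are $i_*\in\I$ and $t_*\in S_{i_*}$ with
$|t_*-\zeta_{i_*}|=d$. Lemma \ref{L1} gives
\begin{equation}\label{ED}
\mu_0d^\nu\le D:=\la\hat\sigma(t_*),e_{i_*}\ra .
\end{equation}

We estimate $D$ in two ways. The first adapts to needle variations the classical
inequality $|F'|^2\le CF$ for nonnegative functions with Lipschitz derivative
\cite{Gl}.

\begin{lemma}\label{L3}
One has $D\le C(\e+\sqrt{\e r}+r^2)$. The term $r^2$ can be omitted if the problem
is linear-quadratic or $J$ is convex.
\end{lemma}

\begin{pf}{}
Let $0<h\le d$. Let $\omega$ be equal to $e_{i_*}$ on the interval of length $h$
that adjoins $t_*$ on the side away from $\zeta_{i_*}$, and to zero elsewhere. This
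interval lies in $I_{i_*}$ and $u=\hat u$ a.e.\ on it. Hence $u+\omega\in\U$, and
$G(u+\omega)\ge0$ because $r$ and $d$ are small. From (\ref{Estat}) and Lemma
\ref{L2},
\begin{equation}\label{Eneedle}
\begin{gathered}
\int\la\sigma[u],\omega\ra\le Ch(\e+h),\qquad
\int\la\sigma[u+\omega],\omega\ra\le Ch(\e+h),\\
\int\la\hat\sigma,\omega\ra\ge hD-Ch^2 .
\end{gathered}
\end{equation}
We have
\[
G(u+\omega)=G(u)+\int\la\sigma[u+\omega],\omega\ra
+\int\la\sigma[u+\omega]-\sigma[u],u-\hat u\ra .
\]
Apply (\ref{Erem}) twice and use
$\int\la\Lambda\omega,u-\hat u\ra=\int\la\Lambda(u-\hat u),\omega\ra$. This shows
that the last integral differs from $\int\la\sigma[u]-\hat\sigma,\omega\ra$ by at
most $Chr(r+h)$. Together with (\ref{EG}) and (\ref{Eneedle}), we obtain
\begin{equation}\label{EhD}
hD\le C\big(\e r+h\e+h^2+hr^2\big).
\end{equation}
In the linear-quadratic case the two integrals coincide, and $hr^2$ does not
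appear. If $J$ is convex, then, since $\sigma[\cdot]$ is its gradient,
\[
\int\la\hat\sigma,\omega\ra\le\int\la\hat\sigma,u+\omega-\hat u\ra
\le J(u+\omega)-J(\hat u)\le\int\la\sigma[u+\omega],\omega\ra+G(u),
\]
which again gives (\ref{EhD}) without $hr^2$. It remains to take
$h=\min\{d,\sqrt{\e r}\}$ and to note that $\e r/d\le C\e$.
\end{pf}

The second estimate rests on a model problem in which the kernel $M$ is frozen at
the points of $Z$. We state it independently of the preceding notation.

Fix a finite set $\I$, a real matrix $A=(A_{ij})_{i,j\in\I}$ and a number $L>0$.
Let $I_i$, $i\in\I$, be compact intervals of positive length, any two of which
coincide or have disjoint interiors. Let $c_i:I_i\to[0,\infty)$ be $L$-Lipschitz. A
{\em profile} is a family $\beta=(\beta_i)_{i\in\I}$ of nonnegative measurable
functions on $\R$ with $\beta_i=0$ outside $I_i$ and $\sum_i\beta_i\le1$ a.e. Its
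{\em mass} is $|\beta|:=\sum_i\int\beta_i$. Put
\begin{gather*}
q_i[\beta](t):=\sum_j\Big(A_{ij}\int_{-\infty}^t\beta_j+A_{ji}\int_t^\infty\beta_j\Big),\\
Q(\beta):=\sum_i\int q_i[\beta]\,\beta_i,\qquad
\Gamma(\beta):=\sum_i\int c_i\beta_i+Q(\beta).
\end{gather*}
The bilinear form $\sum_i\int q_i[\beta]\beta_i'$ is symmetric, and
\begin{equation}\label{Eqdot}
\frac{\mathrm d}{\mathrm dt}q_i[\beta]=\sum_j(A_{ij}-A_{ji})\beta_j .
\end{equation}

\begin{lemma}\label{L4}
There is a constant $C_0$, depending only on $\I$, $A$ and $L$, with the following
property. Let $\eta>0$, let $\alpha$ be a profile, and let $S_i$ be the support of
$\alpha_i$. Suppose that every $I_i$ has length at least $2|\alpha|$, and that
\begin{enumerate}
\item[(i)] $\Gamma(\beta)\ge0$ for every profile with $|\beta|\le3|\alpha|$;
\item[(ii)] $c_i+q_i[\alpha]\le\eta$ on $S_i$ for every $i$.
\end{enumerate}
Then $c_i\le C_0\eta$ on $S_i$ for every $i$.
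\end{lemma}

This is an error bound in the spirit of Hoffman \cite{Hof}. When $A$ is not
symmetric, however, $q[\alpha]$ depends on the order in which the components of
$\alpha$ alternate, and the number of alternations is not bounded. The
finite-dimensional theory therefore does not apply directly.

\begin{pf}{}
The profiles $\beta$ satisfying
\begin{equation}\label{Eadm}
\beta_i\le\alpha_i\ \text{ a.e.},\qquad q_i[\beta]\le q_i[\alpha]\ \text{ on }S_i
\qquad(i\in\I)
\end{equation}
form a weak$^*$ compact subset of $L^\infty$ that contains $\alpha$. From now on
$\beta$ denotes one of least mass. We have $c_i+q_i[\beta]\le\eta$ on $S_i$ and
$|q_i[\beta]|\le|\beta|\max_{j,k}|A_{jk}|$. Hence it suffices to bound
$|\beta|/\eta$ in terms of $\I$, $A$ and $L$.

Suppose that $|\beta|/\eta\to\infty$ along a sequence of data. We omit the sequence
index and pass to subsequences freely. Replace $\alpha(t)$, $\beta(t)$, $c_i(t)$,
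$\eta$ with $\alpha(|\beta|t)$, $\beta(|\beta|t)$, $c_i(|\beta|t)/|\beta|$,
$\eta/|\beta|$. This preserves $A$, $L$, the hypotheses and the minimality of
$\beta$. So we may assume that $|\beta|=1$, that $\eta\to0$, that the intervals
have length at least $2$, and that $\Gamma\ge0$ on all profiles of mass at most
$3$.

Since $\Gamma(\beta)=\sum_i\int(c_i+q_i[\beta])\beta_i\ge0$ and
$c_i+q_i[\beta]\le\eta$ a.e.\ where $\beta_i>0$, we have
\begin{equation}\label{Eslack}
\Gamma(\beta)\le\eta,\qquad\sum_i\int\big|c_i+q_i[\beta]\big|\,\beta_i\le2\eta .
\end{equation}
We shall also use the following fact. If $\gamma,\gamma'$ are sequences of profiles
of mass at most $3$ and $\Gamma(\gamma)\to0$, then
\begin{equation}\label{Etest}
\liminf\ \sum_i\int\big(c_i+2q_i[\gamma]\big)(\gamma_i'-\gamma_i)\ge0 .
\end{equation}
Indeed, expanding $\Gamma(\gamma+\vartheta(\gamma'-\gamma))\ge0$ shows that the sum
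is at least $-\Gamma(\gamma)/\vartheta-C\vartheta$ for every $\vartheta\in(0,1]$.

\smallskip\noindent
{\em Step 1: $c_i$ tends to zero uniformly on $S_i$.}
The argument is a form of the constancy of the Hamiltonian. For each term of the
sequence take any interval $W$ of length $2$ inside one of the given intervals, say
$I$. Translate it so that $W=[0,2]$. In this step the indices range over
$\{i:I_i=I\}$, a set which we may take to be fixed. On $W$ put
\[
\psi_i:=c_i+2q_i[\beta],\qquad \phi:=\min\{0,\min_i\psi_i\}.
\]
Let $\gamma'$ be a profile that equals $\beta$ outside $W$ and satisfies
$\sum_i\psi_i\gamma_i'=\phi$ on $W$. Its mass is at most $3$, and (\ref{Etest})
with $\gamma=\beta$ gives
\[
\int_W\Big[\sum_i\beta_i(\psi_i-\phi)+\Big(1-\sum_i\beta_i\Big)|\phi|\Big]\to0,
\]
all terms of the integrand being nonnegative. Since
$q_i[\beta]-\phi=(\psi_i-\phi)-(c_i+q_i[\beta])$, it follows from (\ref{Eslack})
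that $\int_W\beta_i\,|q_i[\beta]-\phi|\to0$.

The functions $q_i[\beta]$ and $\phi$ are uniformly bounded and uniformly
Lipschitz. Along a subsequence they converge uniformly on $W$ to Lipschitz
functions $\bar q_i$ and $\bar\phi$, while $\beta$ converges weakly$^*$ to some
$\bar\beta$. Equation (\ref{Eqdot}) passes to the limit, and a.e.\ on $W$
\[
\bar\beta_i(\bar q_i-\bar\phi)=0,\qquad \Big(1-\sum_i\bar\beta_i\Big)\bar\phi=0 .
\]
Two Lipschitz functions have equal derivatives a.e.\ on the set where they
coincide. Therefore $\bar\phi'=0$ a.e.\ on $\{\bar\phi=0\}$, and a.e.\ on
$\{\bar\phi<0\}$
\[
\bar\phi'=\sum_i\bar\beta_i\bar q_i'
=\sum_{i,j}(A_{ij}-A_{ji})\bar\beta_i\bar\beta_j=0 .
\]
Thus $\bar\phi$ is constant. A negative constant would force
$\sum_i\int_W\bar\beta_i=2$, whereas this sum is at most $1$. Hence $\bar\phi=0$.

As $W$ was arbitrary, $c_i+2q_i[\beta]\ge-o(1)$ uniformly on $I_i$, for every
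$i\in\I$. On $S_i$ we get
$c_i=2(c_i+q_i[\beta])-(c_i+2q_i[\beta])\le2\eta+o(1)$. So there are positive
numbers $\delta\to0$ such that
\begin{equation}\label{Edelta}
c_i\le\delta\quad\text{on }S_i,\qquad i\in\I .
\end{equation}

\smallskip\noindent
{\em Step 2: an ordered part of $\beta$ on which $Q$ is small.}
We may assume that $\int\beta_i\to m_i$ for every $i$. Let $\I_0:=\{i:m_i>0\}$ and
$N:=\#\I_0\ge1$. For $i\in\I_0$ divide $I_i$ into $N$ consecutive intervals, called
pieces, on which $\beta_i$ has equal integrals. Each choice $\xi$ of one piece for
every $i\in\I_0$ defines a profile $\beta^\xi$: restrict $\beta_i$ to the chosen
piece, and set the components outside $\I_0$ to zero.

The mean of $Q(\beta^\xi)$ over the $N^N$ choices is $Q(\beta)/N^2+o(1)$. For the
terms with $i\ne j$ this follows from bilinearity. A term with $i=j$ equals
$A_{ii}(\int\beta_i^\xi)^2$ and does not depend on the choice. Now $Q(\beta)\le\eta$
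by (\ref{Eslack}), and $Q(\beta^\xi)\ge-\delta$ by (i) and (\ref{Edelta}). Hence
$Q(\beta^\xi)\to0$ for every $\xi$.

We select $\xi$ by the moving-knife rule of \cite{DS}. At stage $j=1,\dots,N$ take,
among the indices not yet used, one whose $j$-th piece ends first, and assign that
piece to it. The piece assigned at the next stage starts no earlier than this one
ends. Along a subsequence the index taken at stage $j$ is always the same, and we
name it $j$. We obtain $\I_0=\{1,\dots,N\}$ and pieces $P_1,\dots,P_N$ with
disjoint interiors, ordered from left to right.

Let $b_j$ be the first point of $P_j$ that divides $\int_{P_j}\beta_j$ into equal
halves. It is interior to $P_j$ and belongs to the support of $\beta_j$. Set
$b_0=-\infty$ and $b_{N+1}=+\infty$.

\smallskip\noindent
{\em Step 3: sign conditions in the limit.}
For $i\in\I$ and $0\le k\le N$ put
\[
F_{ik}:=\sum_{1\le j\le k}A_{ij}m_j+\sum_{k<j\le N}A_{ji}m_j .
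\]
Call the pair $(i,k)$ {\em active} if $c_i(t)\le2\delta$ for some $t\in I_i$ with
$b_k\le t\le b_{k+1}$. We may assume that the set of active pairs is the same for
all terms of the sequence. We claim that $F_{ik}\ge0$ for every active pair.

Let $t$ be as in this definition. Let $\gamma_j$ be the restriction of
$\frac12\beta_j^\xi$ to the left of $b_j$ if $j\le k$, and to the right of $b_j$ if
$j>k$; the other components of $\gamma$ are zero. On profiles whose components are
carried by $P_1,\dots,P_N$ respectively, $Q$ is a quadratic form in the $N$
integrals of the components. Hence $Q(\gamma)=Q(\beta^\xi)/16\to0$, and
$\Gamma(\gamma)\to0$ by (\ref{Edelta}). Moreover,
$q_i[\gamma](t)\to F_{ik}/(4N)$.

Fix $h\in(0,1)$. Obtain the profile $\gamma'$ from $\gamma$ by adding $1/2$ to the
component $i$ on a subinterval of $I_i$ of length $h$ containing $t$. Since
$c_i+2q_i[\gamma]$ is uniformly Lipschitz, (\ref{Etest}) gives
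$F_{ik}/(2N)+Ch\ge0$. Letting $h\to0$ proves the claim.

\smallskip\noindent
{\em Step 4: contradiction with minimality.}
Fix one term of the sequence. Take $h>0$ so small that $Lh\le\delta$ and each
$W_j:=[b_j-h,b_j+h]$ lies in the interior of $P_j$. Then $\int_{W_j}\beta_j>0$. For
small $\vartheta>0$ there is thus a nonzero profile $\omega\le\beta$ such that
$\omega_j$ is carried by $W_j$ and $\int\omega_j=\vartheta m_j$ for $j\in\I_0$, the
other components being zero.

Let $i\in\I$ and $t\in S_i$. If $t$ lies in no $W_j$, then
$q_i[\omega](t)=\vartheta F_{ik}$, where $b_k<t<b_{k+1}$, and the pair $(i,k)$ is
active by (\ref{Edelta}). If $t\in W_j$, then $I_i=I_j$ and $c_i(b_j)\le2\delta$.
In this case both $(i,j-1)$ and $(i,j)$ are active, and $q_i[\omega](t)$ is a
convex combination of $\vartheta F_{i,j-1}$ and $\vartheta F_{ij}$. By Step 3,
$q_i[\omega](t)\ge0$ in both cases. So $\beta-\omega$ satisfies (\ref{Eadm}) and
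has smaller mass than $\beta$, a contradiction.
\end{pf}

We return to the pair $(y,z)$ and the number $D$ in (\ref{ED}).

\begin{lemma}\label{L5}
One has $D\le C(\e+rd)$.
\end{lemma}

\begin{pf}{}
Take $\I$, $I_i$ and $\alpha$ from (\ref{Ealpha}), and let
$A_{ij}:=\la e_i,M(\zeta_i,\zeta_j)e_j\ra$. This matrix does not depend on $(y,z)$.
For a profile $\beta$ with $|\beta|\le3|\alpha|$, the control
$u_\beta:=\hat u+\sum_i\beta_ie_i$ belongs to $\U$, and
$\|u_\beta-\hat u\|_1\le Cr\le r_*$. By (\ref{ELam}), (\ref{Erem}) and the
Lipschitz continuity of $M$, for $t\in I_i$ we have
\begin{equation}\label{Efreeze}
\big|\la\sigma[u_\beta](t)-\hat\sigma(t),e_i\ra-q_i[\beta](t)\big|
\le C(r\ell+r^2)\le Crd .
\end{equation}
Let $\eta_0:=C(\e+rd)$, with $C$ so large that $\eta_0$ dominates the right sides
of (\ref{Estat}) and (\ref{Efreeze}). Put $c_i:=\la\hat\sigma,e_i\ra+\eta_0$ on
$I_i$. These functions are nonnegative, and Lipschitz with a constant independent
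of $(y,z)$.

From (\ref{Efreeze}) we get $\Gamma(\beta)\ge G(u_\beta)\ge0$. Since $u_\alpha=u$,
(\ref{Estat}) and (\ref{Efreeze}) give $c_i+q_i[\alpha]\le3\eta_0$ on $S_i$. The
intervals have length $\ell\ge2|\alpha|$. Lemma \ref{L4} therefore yields
$D\le c_{i_*}(t_*)\le3C_0\eta_0$.
\end{pf}

\begin{pf}{ of Theorem \ref{T1}}
In view of (\ref{EdY}), it suffices to bound $d$ by the required power of $\e$ and
then to let $\e$ decrease to $\|z\|$.

Let $\nu<2$. From (\ref{ED}), Lemma \ref{L5} and $r\le Cd$ we have
$d^\nu\le C(\e+d^2)$. Since $d$ is small, the last term is absorbed by the left
side, and $d\le C\e^{1/\nu}$. Positivity of $\gamma_0$ has not been used, so this
also proves (a).

Let $\nu\ge2$. Assumption \ref{A2} and (\ref{EG}) give $r\le C\e^{1/\nu}$. By
(\ref{ED}) and Lemma \ref{L5}, either $d^\nu\le C\e$ or $d^{\nu-1}\le Cr$. In both
cases
\[
d\le C\e^{1/(\nu(\nu-1))},
\]
which settles the range $2\le\nu\le1+\sqrt2$. By (\ref{ED}) and Lemma \ref{L3},
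\[
d\le C\big(\e^{(\nu+1)/(2\nu^2)}+\e^{2/\nu^2}\big).
\]
The first term dominates for $\nu\le3$ and the second for $\nu\ge3$, which settles
the other two ranges. Under the hypotheses of (b) the second term is absent.
\end{pf}

%#####################################################################
\section{Examples}

The three examples below prove Theorem \ref{T2}. In all of them
\[
T=1,\quad U=[0,1]^2,\quad \dot x=B(t)u,\quad x_0=0,\quad w=0,\quad s=s(t).
\]
The function $s$ satisfies $s(0)=0$ and $s_j(t)\ge t^\nu$ for $j=1,2$. The function
$l$ is a polynomial with $\nabla l(0)=0$, smoothly cut off outside a large ball so
that Assumption \ref{A1} holds. Then $\hat y=0$ solves the optimality system,
$\hat\sigma=s$, $Z=\{0\}$, and Assumption \ref{A3} holds. Writing $x$ for
$x[u](1)$, we have
\[
\sigma[u](t)=s(t)+B(t)^\top\nabla l(x),\qquad
G(u)=\int_0^1\la s,u\ra\dd t+\la\nabla l(x),x\ra .
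\]
We verify Assumption \ref{A2} on all of $\U$, using the inequality
$\int t^bu_j\ge(\int u_j)^{b+1}/(b+1)$ for $b>0$. Integration along rays then shows
that $\hat u=0$ is a global minimizer.

Call a control $u$ with values in $\{0,1\}^2$ {\em $\e$-stationary} if
$\sigma_j[u]\le\e$ where $u_j=1$ and $\sigma_j[u]\ge-\e$ where $u_j=0$. For such a
control, let $\rho_j=\max\{\sigma_j[u],0\}$ on the first set and
$\rho_j=\min\{\sigma_j[u],0\}$ on the second. Then
$(0,0,0,0,\rho)\in\Phi(x[u],p[u],u)$ and $\|\rho\|_\infty\le2\e$. To exclude all
exponents above $\bar\theta$, it therefore suffices to find $\e$-stationary
controls with
\[
\e\to0,\qquad d^*(u,0)\to0,\qquad d^*(u,0)\ge C^{-1}\e^{\bar\theta}.
\]

\medskip\noindent
{\bf Example 1 (linear-quadratic problems).}
For $1\le b\le\nu$, a small $c\in(0,1/2)$ and a function $k$, let
\begin{equation}\label{Eex1}
\dot x=(u_1,\,u_2,\,k(t)u_2),\qquad s(t)=(t^b,t^\nu),\qquad
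l(x)=\tfrac12x_2^2-c\,x_1x_3 .
\end{equation}
Then $\sigma_1[u]=t^b-cx_3$, $\sigma_2[u]=t^\nu-cx_1k+x_2$, and
\begin{equation}\label{EG1}
G(u)\ge\frac{x_1^{b+1}}{b+1}+x_2^2+\int_0^1(t^\nu-2cx_1k)\,u_2\dd t .
\end{equation}
We use $u_1=\mathbf 1_{[0,r]}$ with $r\to0$.

If $k=0$ and $b=\nu$, Assumption \ref{A2} holds and $(u_1,0)$ is
$r^\nu$-stationary. This excludes exponents above $1/\nu$ and proves Theorem
\ref{T2}(a) for $\nu\le2$.

For $\nu\ge2$ take
\[
k(t)=t^{\nu-\chi},\qquad 0<\chi\le\min\Big\{\nu-1,\ \frac{2\nu}{b+1}\Big\}.
\]
Then $k$ is Lipschitz, so Assumption \ref{A4} holds. Since
$t^\nu-2cx_1k\ge-(2cx_1)^{\nu/\chi}$, (\ref{EG1}) gives
\[
G(u)\ge\frac{x_1^{b+1}}{b+1}-\frac12(2cx_1)^{2\nu/\chi}+\frac12x_2^2 .
\]
As $2\nu/\chi\ge b+1$ and $x_1,x_2\in[0,1]$, Assumption \ref{A2} holds for small
$c$.

The function $\varphi(t):=t^\nu-cr\,t^{\nu-\chi}$ is negative exactly on
$(0,(cr)^{1/\chi})$. It attains its minimum at
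$\bar t=((1-\chi/\nu)cr)^{1/\chi}$, and $|\varphi(\bar t)|\le(cr)^{\nu/\chi}$. By
continuity there is $h\in(0,|\varphi(\bar t)|)$ with $\meas\{\varphi<-h\}=h$. Let
$u_2$ be the indicator function of $\{\varphi<-h\}$. Then
\[
\sigma_2[u]=\varphi+h,\qquad
0\le x_3\le h\,(cr)^{\nu/\chi-1}\le(cr)^{2\nu/\chi-1}\le r^b .
\]
So $u$ is $r^b$-stationary and $\bar t\le d^*(u,0)\to0$. This excludes exponents
above $1/(b\chi)$. The choice $b=\nu$, $\chi=\min\{\nu-1,2\nu/(\nu+1)\}$ proves
Theorem \ref{T2}(a) for $2\le\nu\le3$, and Theorem \ref{T2}(b).

\medskip\noindent
{\bf Example 2 (a quartic terminal cost).}
Let $\nu\ge3$. Put $R:=\{0\}\cup\{4^{-j}:j\ge0\}$ and
$\delta(\xi):=\dist(\xi,R)$. Let $k_1$ be the continuous function on $[0,1]$ with
$k_1(1)=1$ that equals $4^{-j}$ on $[4^{-j},2\cdot4^{-j}]$ and is affine on
$[2\cdot4^{-j},4^{1-j}]$, for every $j\ge1$. Let $k_2(t):=t^{\nu/2}$. Both
functions are Lipschitz. Take
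\begin{gather*}
\dot x=(u_1,\ k_1u_1,\ k_1^2u_1,\ u_2,\ k_2u_2),\qquad
s=\big(t^\nu+\delta(k_1),\ k_2^2+2k_2\delta(k_2)\big),\\
l(x)=\tfrac12x_1x_3-\tfrac23x_1^2x_2+\tfrac14x_1^4+17x_4^2-2x_1x_5+x_1^2x_4 .
\end{gather*}
Assumption \ref{A4} holds, and a direct computation gives
\begin{align*}
G(u)={}&\int t^\nu u_1+\int\big[\delta(k_1)+x_1(k_1-x_1)^2\big]u_1+34x_4^2\\
&+\int\big[(k_2-x_1)(k_2-3x_1)+2k_2\delta(k_2)\big]u_2 .
\end{align*}
The first bracket is at least $\frac12x_1\delta(x_1)^2$, because
$\delta(k_1)\ge x_1\delta(k_1)^2$ and $\delta(x_1)\le\delta(k_1)+|k_1-x_1|$.

The second bracket is at least $-8x_1\delta(x_1)$. Only the case $x_1<k_2<3x_1$
needs an argument. Let $k'$ and $x'$ be points of $R$ nearest to $k_2$ and $x_1$.
If $k'\le x'$, then $k_2-x_1\le\delta(k_2)+\delta(x_1)$. Otherwise $k'\ge4x'$, and
$3x_1-k_2\le4x_1-k_2\le\delta(k_2)+4\delta(x_1)$. Both $k_2-x_1$ and $3x_1-k_2$ are
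at most $2x_1$, so in either case
\[
(k_2-x_1)(3x_1-k_2)\le2x_1\big(\delta(k_2)+4\delta(x_1)\big)
\le2k_2\delta(k_2)+8x_1\delta(x_1).
\]
Assumption \ref{A2} now follows from
\[
G(u)\ge\frac{x_1^{\nu+1}}{\nu+1}+\frac12\big(x_1\delta(x_1)-8x_4\big)^2+2x_4^2 .
\]

For $r=4^{-j}$ with $j$ large, let $\bar t=r^{2/\nu}$, $u_1=\mathbf 1_{[r,2r]}$ and
$u_2=\mathbf 1_{[\bar t,\bar t+r^\nu]}$. Then $(x_1,x_2,x_3)=(r,r^2,r^3)$ and
$0\le x_5\le x_4=r^\nu$, whence
\begin{align*}
\sigma_1[u]&=t^\nu+\delta(k_1)+\tfrac r2\big(k_1-\tfrac r3\big)(k_1-r)+O(r^\nu),\\
\sigma_2[u]&=(k_2-r)^2+2k_2\delta(k_2)+34r^\nu .
\end{align*}
The third term of $\sigma_1[u]$ is negative only if $r/3<k_1<r$. There its modulus
is at most $\min\{k_1-r/4,\,r-k_1\}=\delta(k_1)$. Thus both components of
$\sigma[u]$ are at least $-Cr^\nu$ everywhere. Moreover, $k_1=r$ where $u_1=1$, and
$\delta(k_2)\le|k_2-r|\le Cr^\nu$ where $u_2=1$. Hence $u$ is $Cr^\nu$-stationary,
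and $r^{2/\nu}\le d^*(u,0)\to0$. This excludes exponents above $2/\nu^2$ and
completes the proof of Theorem \ref{T2}(a).

\medskip\noindent
{\bf Example 3 (measurable dependence on time).}
Let $\nu\ge1$. In (\ref{Eex1}) take $b=\nu$ and $k=\mathbf 1_S$, where
\[
S:=\bigcup_{j\ge1}\big[2^{-j},\ 2^{-j}+2^{-j\nu^2-1}\big].
\]
Then $\meas(S\cap[0,t])\le t^{\nu^2}$. The integrand in (\ref{EG1}) is at least
$-2cx_1$, and it can be negative only on $S\cap[0,(2cx_1)^{1/\nu}]$. So the
integral is at least $-(2cx_1)^{\nu+1}$, and Assumption \ref{A2} holds for small
$c$.

Let $u_1=\mathbf 1_{[0,r]}$, and let $u_2$ be the indicator function of
$S\cap[0,(cr)^{1/\nu}]$. Then $x_2=x_3\le r^\nu$, so $u$ is $r^\nu$-stationary, and
$\frac12(cr)^{1/\nu}\le d^*(u,0)\to0$ as $r\to0$. This excludes exponents above
$1/\nu^2$ and proves Theorem \ref{T2}(c).

\begin{remark}
Theorem \ref{T2} does not assert optimality for data that are smoother in $t$ than
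Assumption \ref{A4} requires. Such smoothness does not, however, restore the
exponent $1/\nu$. For an integer $\nu\ge3$, Example 1 with $b=\nu-1$ and $\chi=2$
has polynomial coefficients and excludes exponents above $1/(2(\nu-1))$. For these
$\nu$, the best exponent for linear-quadratic problems with polynomial coefficients
under Assumptions \ref{A1}--\ref{A3} therefore lies between $(\nu+1)/(2\nu^2)$ and
$(\nu+1)/(2(\nu^2-1))$.
\end{remark}

%#####################################################################
\end{document}
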